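# Minimum Dynamic Cuts in Polynomial Time When Vertices Can Store a Fraction of the Largest Edge Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic flows with piecewise constant capacities and transit times can be maximized in polynomial time if vertices have unlimited storage. Without storage, Bläsius, Feilhauer and Westenfelder showed that one capacity change makes the problem NP-hard and can force exponentially complex cuts. We study the range between these extremes.

The volume of an edge is its capacity times its transit time. Suppose that every vertex can store a $1/k$ fraction of the largest edge volume. We show that all minimum cuts then have complexity polynomial in the input size and $k$. We compute such a cut, and hence the exact maximum flow value, in time polynomial in the input size and $k$. All numbers, including the time horizon, are encoded in binary. In acyclic networks, storage for a $1/k$ fraction of the maximum flow value also suffices. The algorithm does not output a maximum flow itself.

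For acyclic networks without storage, we obtain an FPTAS for the minimum cut whenever some minimum cut has polynomial complexity. Under the same assumption, the exact value cannot be computed in polynomial time unless NP = RP. Finally, we prove the conjecture of Bläsius et al. that minimum cuts for one capacity change and infinite considered time can be found in polynomial time.

## 1 Introduction

In a dynamic flow, every edge has a capacity that bounds the rate of entering flow and a transit time that delays its arrival. Ford and Fulkerson [8] solved the maximum dynamic flow problem for networks that do not change. If capacities or transit times are piecewise constant functions of time, time expansion still gives pseudo-polynomial algorithms, see e.g. [10]. Whether one can do better depends on how much flow may wait at the vertices.

With unlimited storage, Hoppe and Tardos [11] solve the problem in polynomial time. Faster algorithms under the same assumption are due to Sheridan and Chawla [14, 4]. Finite storage can be handled if all transit times are zero [12, 5], or if edges exist only at explicitly listed instants [1].

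Without storage, the problem is hard. Zeitz [17] showed this for time-dependent paths, and as noted in [4], it follows that the flow value cannot be approximated unless P = NP. Bläsius, Feilhauer and Westenfelder [2] proved NP-hardness for acyclic networks with a single capacity change. They also studied the *complexity* of a cut, which counts how often vertices switch sides, and showed that it can be exponential for every minimum cut. To our knowledge, no polynomial exact algorithm was known once transit times are positive and storage bounds can be binding.

In this paper, we show that a small amount of storage removes both the hardness and the exponential cuts. Let $b>0$ be the smallest storage capacity. Let $\Lambda$ be the largest product of capacity and transit time of an edge, known in communication networks as the bandwidth-delay product. For piecewise constant data, we compute a minimum cut and the exact maximum flow value in time polynomial in the input size and $\Lambda/b$. The ratio $\Lambda/b$ does not involve the time horizon, so a vertex may forward exponentially more flow than it can store. The ratio is zero for unlimited storage and for zero transit times, so the result connects these two known cases. In acyclic networks, $\Lambda$ can be replaced by the maximum flow value. In neither case can the dependence on the ratio be polylogarithmic, unless P = NP.

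The algorithm rests on cut complexity. We first show that minimum cuts have few changes. We then compute a simple flow of at least optimal value that violates the storage bounds only slightly. As a minimum cut has few changes, these violations cannot add up to much. It follows that a vertex can join the source side only while its storage is less than half full, and can leave it only while its storage is more than half full. Once these directions are known, submodular minimization finds the exact times of the changes. We obtain the value and a cut. Whether an exactly feasible maximum flow can be computed in the same time remains open.

We then return to the model of [2], which has no storage. There, cuts and flows can differ exponentially in complexity [2], and we show that they also differ algorithmically. In acyclic networks, a minimum cut of polynomial complexity allows an FPTAS, but no polynomial exact algorithm unless NP = RP. A maximum flow of linear complexity allows no approximation unless P = NP. Lastly, we prove Conjecture 1 of [2] on infinite considered time, even for an edge whose capacity changes several times in the same direction.

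Several tools come from earlier work. Combining submodular minimization with a static subproblem follows Hoppe and Tardos [11]. Fleischer and Skutella [7] smooth flows by averaging over time. Geometric time meshes appear in [6] and adaptive mesh refinement in [3]. Our averaging over refinement rounds is in the spirit of regret bounds from online learning.

## 2 Preliminaries

A network is a directed multigraph $G=(V,E)$ with $n$ vertices, $m\ge1$ edges, a source $s$, a target $t$ and a time horizon $T$. The vertices other than $s$ and $t$ are *inner*. Each edge $e$ is open during one interval $I_e=[\alpha_e,\beta_e)$. It has a capacity $u_e>0$ and a transit time $\tau_e\ge0$, and both $I_e$ and $I_e+\tau_e$ lie in $[0,T)$. Piecewise constant capacities and transit times are represented by one parallel edge per piece. The *volume* of $e$ is $u_e\tau_e$.

Each inner vertex has a *storage capacity* $b_v\ge0$, and $b=\min_v b_v$. Unlimited storage is modeled by a sufficiently large $b_v$. All numbers are rational and encoded in binary.

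Consider measurable functions $f_e\colon\mathbb R\to[0,u_e]$ that vanish outside $I_e$. The *excess* of $v$ is

$$\operatorname{ex}_f(v,\Theta)=\int_0^\Theta\Big(\sum_{e=(w,v)}f_e(\zeta-\tau_e)-\sum_{e=(v,w)}f_e(\zeta)\Big)\,d\zeta .$$

We call $f$ a *pseudo-flow* if $\operatorname{ex}_f(v,T)=0$ for all inner $v$. Its value is $|f|=-\operatorname{ex}_f(s,T)$. A pseudo-flow is a *$\delta$-flow* if $-\delta\le\operatorname{ex}_f(v,\Theta)\le b_v+\delta$ for all inner $v$ and all $\Theta$. A *flow* is a $0$-flow, and $\mathrm{OPT}$ is the maximum value of a flow.

A *cut* $S$ consists of right-continuous step functions $S_v\colon[0,T)\to\{0,1\}$ with $S_s\equiv1$ and $S_t\equiv0$. A change of $S_v$ from $0$ to $1$ is a *rise*, and a change from $1$ to $0$ is a *fall*. The *complexity* of $S$ is its total number of changes. The complexity of a piecewise constant flow is defined in the same way. An edge $e=(v,w)$ *contributes* at time $\Theta\in I_e$ if $S_v(\Theta)=1$ and $S_w(\Theta+\tau_e)=0$. As in [13], the capacity of $S$ is

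$$\operatorname{cap}(S)=\sum_e u_e\,\big|\{\Theta: e\text{ contributes at }\Theta\}\big|+\sum_{v\text{ inner}}b_v\cdot(\text{number of falls of }v).$$

Given a pseudo-flow $f$, the *slack* of a rise of $v$ at time $\Theta$ is $\operatorname{ex}_f(v,\Theta)$. The slack of a fall is $b_v-\operatorname{ex}_f(v,\Theta)$.

**Lemma 1.** *For every pseudo-flow $f$ and every cut $S$, the slacks of all changes sum to at most $\operatorname{cap}(S)-|f|$.*

*Proof.* The first sum in $\operatorname{cap}(S)$ is at least

$$\sum_{e=(v,w)}\int_{I_e}f_e(\Theta)\big(S_v(\Theta)-S_w(\Theta+\tau_e)\big)d\Theta=|f|-\sum_{v\text{ inner}}\int_0^TS_v(\Theta)\operatorname{ex}_f'(v,\Theta)\,d\Theta .$$

The excess of an inner vertex vanishes at $0$ and $T$. So the last integral is the sum of the excesses at the falls of $v$ minus the sum at its rises. Adding $b_v$ for every fall gives the claim. ∎

**Theorem 1 (Min-Cut Max-Flow Theorem, see [13]).** *The minimum capacity of a cut is $\mathrm{OPT}$. If all times in the input are integers, some minimum cut changes only at integer times.*

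*Proof.* A flow has nonnegative slacks, so $|f|\le\operatorname{cap}(S)$ by Lemma 1. For the converse, scale all times to integers. Form the time-expanded graph with one copy of each inner vertex $v$ per unit interval, and join each copy to the next by an arc of capacity $b_v$. A static maximum flow and a static minimum cut in this graph give a flow and a cut of equal value. Both are constant on unit intervals. ∎

A *mesh* is a finite set $\Gamma\subset[0,T]$ that contains $0$, $T$ and all $\alpha_e,\beta_e$. Its *cells* are the half-open intervals between consecutive points. The smallest mesh $\Gamma_0$ has at most $2m+1$ cells.

## 3 The Complexity of Minimum Cuts

The following condition covers both of our assumptions on storage.

**Definition 1.** *Let $b>0$ and let $k$ be a positive integer. An edge is* short *if its volume is at most $kb$, and* long *otherwise. The network is* $k$-buffered *if some maximum flow sends a total amount of at most $kb$ over each long edge.*

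In particular, a network without long edges is $k$-buffered. The exponential cuts of [2] cannot occur if $k$ is small.

**Theorem 2.** *In a $k$-buffered network, every minimum cut has complexity at most $K=14m^2k+7mn$.*

*Proof.* Let $f$ be a maximum flow as in Definition 1. Let $h_e$ and $\hat h_e$ be the step functions obtained by averaging $f_e$ and $f_e(\cdot-\tau_e)$ over each cell of $\Gamma_0$. Then $h$ is a pseudo-flow of value $\mathrm{OPT}$.

For an inner vertex $v$, let $y_v$ be the linear interpolation of $\operatorname{ex}_f(v,\cdot)$ at the points of $\Gamma_0$. It takes values in $[0,b_v]$ and has total variation at most $(2m+1)b_v$. The remainder $r_v=\operatorname{ex}_h(v,\cdot)-y_v$ vanishes at $0$ and $T$. Outgoing edges cancel in its derivative, so

$$r_v'=\sum_{e=(w,v)}\big(h_e(\cdot-\tau_e)-\hat h_e\big).$$

We bound the $L^1$-norm of each summand. For a long edge it is at most $2kb$. For a short edge, $h_e$ has at most $2m+2$ jumps, each of size at most $u_e$. This gives $\|h_e(\cdot-\tau_e)-h_e\|_1\le(2m+2)kb$. Moreover, $h_e-\hat h_e$ is constant on each cell, and its integral over the cell is the change in the amount of flow that $f$ has in transit on $e$. That amount lies in $[0,u_e\tau_e]$, so $\|h_e-\hat h_e\|_1\le(2m+1)kb$. Altogether,

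$$\sum_v\|r_v'\|_1\le m(4m+3)kb\le7m^2kb.$$

Let $S$ be a minimum cut. By Lemma 1, its slacks with respect to $h$ sum to at most $0$. Let $\sigma_v\ge0$ be the sum of the slacks at $v$ when $y_v$ is used in place of the excess. This replacement alters the sum by $|\int S_vr_v'|\le\|r_v'\|_1$. Hence $\sum_v\sigma_v\le7m^2kb$.

Suppose that $v$ changes $c_v$ times. Two consecutive changes at $\Theta$ and $\Theta'$ have opposite directions, so they add at least $b_v-|y_v(\Theta)-y_v(\Theta')|$ to $\sigma_v$. Summing over disjoint consecutive pairs gives $\sigma_v\ge b_v(\lfloor c_v/2\rfloor-2m-1)$. Thus $c_v\le2\sigma_v/b+4m+3$, and summing over $v$ proves the bound. ∎

## 4 Computational Complexity

A cut with few changes need not be easy to find, as we will see in Theorem 6. We first show that it is easy to find if the directions of its changes are known. Afterwards, we construct a flow from which these directions can be read off.

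### 4.1 Cuts with Known Directions

A *pattern* partitions $[0,T)$, separately for each inner vertex, into finitely many half-open intervals labeled *rising* or *falling*. A cut *follows* the pattern if each $S_v$ is nondecreasing on its rising intervals and nonincreasing on its falling intervals. Changes at the boundary between two intervals are unrestricted.

A function $\Phi$ on a product of chains is *submodular* if $\Phi(x\wedge y)+\Phi(x\vee y)\le\Phi(x)+\Phi(y)$, where minimum and maximum are taken coordinatewise. Suppose that the chains are finite and $\Phi$ is rational and given by an evaluation oracle. Then $\Phi$ can be minimized in time polynomial in the total length of the chains and the encoding length of its values. This is submodular minimization over a lattice family [9].

**Lemma 2.** *Given a network and a pattern, a cut of least capacity among those that follow the pattern can be computed in polynomial time.*

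*Proof.* For every interval $J$ of a vertex $v$, let $y_J\in[0,|J|]$ be the time that $v$ spends on the source side during $J$. This time forms a final segment of $J$ if $J$ is rising, and an initial segment otherwise. So the vectors $y$ correspond to the cuts that follow the pattern. We give $s$ and $t$ one rising interval each, with $y_J$ fixed to $T$ and $0$.

Split the edges so that, for each $e=(v,w)$, the set $I_e$ lies in one interval $J$ of $v$ and $I_e+\tau_e$ lies in one interval $J'$ of $w$. Let $p_e(y_J)$ be the measure of the times in $I_e$ with $S_v=1$. Let $q_e(y_{J'})$ be the measure of the times in $I_e+\tau_e$ with $S_w=1$. Both functions are continuous, nondecreasing and piecewise linear with at most two breakpoints. The capacity consists of four kinds of terms.

1. If $J$ and $J'$ have the same label, $e$ adds $u_e\max\{0,p_e-q_e\}$.
2. If their labels differ, $e$ adds $u_e\min\{p_e,|I_e|-q_e\}$. We introduce a variable $z_e\in\{0,1\}$ and replace this term by $u_e\big((1-z_e)p_e+z_e(|I_e|-q_e)\big)$.
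3. A falling interval $J$ of $v$ adds $b_v$ if $0<y_J<|J|$.
4. Two consecutive intervals of $v$ add $b_v\,\rho\,(1-\lambda)$. Here $\rho$ is the last value of $S_v$ in the first interval, and $\lambda$ is its first value in the second. Each is a nondecreasing function of one variable.

Let $\Phi(y,z)$ be the sum of these terms. Then $\min_z\Phi(y,z)$ is the capacity of the cut $y$. Up to a nonnegative factor, every summand is a function of one variable, or has the form $\max\{0,p-q\}$ or $p\cdot(\text{const}-q)$, where $p$ and $q$ are nondecreasing functions of one variable each. Hence $\Phi$ is submodular.

In each range $[0,|J|]$, mark the endpoints and the breakpoints of all $p_e$ and $q_e$ that depend on $y_J$. The marked points and the open intervals between them form a chain of polynomially many *classes*. A *type* specifies a class for every $y_J$ and a value for every $z_e$. Let $\Psi$ assign to each type the infimum of $\Phi$ over the points of that type. The map from points to types commutes with $\wedge$ and $\vee$. Applying the submodular inequality to near-minimizers of two types therefore shows that $\Psi$ is submodular, as in [15].

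Within one type, the terms 3 and 4 are constant and all $p_e,q_e$ are affine. So $\Psi$ can be evaluated by a linear program over the closure of the type. An optimal solution of this program is a cut whose capacity is at most the value of the program. Indeed, the edge terms are continuous, and shrinking segments of $S_v$ to length zero cannot increase the number of falls. Minimizing $\Psi$ thus yields the desired cut. ∎

### 4.2 Simple Flows That Almost Fit

Our next goal is a $\delta$-flow with few pieces and value at least $\mathrm{OPT}$. Plain averaging over cells, as in Theorem 2, can disturb the excess by a whole edge volume. We therefore first average over small distortions of time that fix the mesh. Such a distortion changes each transit time only by a small fraction, so the error is a small fraction of the volume.

**Lemma 3.** *Let $\Gamma$ be a mesh, let $1/\varepsilon\ge2$ be an integer, and let $0<\tau_0\le T$. One can compute a mesh $\Gamma'\supseteq\Gamma$ of size $O(|\Gamma|\,\varepsilon^{-3}(1+\log(T/\tau_0)))$ for which there is a linear operator $M$ on continuous functions $\mathbb R\to\mathbb R$ with the following properties.*

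*(a) $MH$ equals $H$ on $\Gamma$ and outside $[0,T]$, and it is affine on each cell of $\Gamma'$. On the closure of a cell of $\Gamma$, it lies between the minimum and the maximum of $H$ there.*

*(b) If $F$ is nondecreasing and $u$-Lipschitz, then so is $MF$.*

*(c) For such $F$, all $\tau\in\{0\}\cup[\tau_0,\infty)$ and all $\Theta\in[0,T]$,*

$$\big|(MF)(\Theta-\tau)-M\big(F(\cdot-\tau)\big)(\Theta)\big|\le6\varepsilon u\tau .$$

*Proof.* Let $d(\Theta)$ be the distance from $\Theta$ to $\Gamma$ if $\Theta\in[0,T]$, and zero otherwise. For $\xi\in[-\varepsilon,\varepsilon]$, the map $\varphi_\xi(\Theta)=\Theta+\xi d(\Theta)$ is increasing and maps each cell of $\Gamma$ onto itself. With $\xi$ uniformly distributed, define

$$(AH)(\Theta)=\mathbb E\,H(\varphi_\xi(\Theta)).$$

The operator $A$ preserves monotonicity. It also preserves Lipschitz bounds, because $\mathbb E[\varphi_\xi(\Theta')-\varphi_\xi(\Theta)]=\Theta'-\Theta$.

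Put $\eta=\varepsilon^3/8$. Let $\Gamma'$ consist of the points $\gamma\pm i\eta2^j\tau_0$ that lie in $[0,T]$, where $\gamma\in\Gamma$ and $i,j\ge0$ are integers with $i\le2/\eta$ and $2^j\tau_0\le T$. The cell of $\Gamma'$ containing a time $\Theta$ has length at most $\eta\max\{d(\Theta),\tau_0\}$. Let $L$ denote linear interpolation at $\Gamma'$, leaving values outside $[0,T]$ unchanged. Then $M=LA$ satisfies (a) and (b).

Property (c) is trivial for $\tau=0$, so let $\tau\ge\tau_0$. Write $DH=H-H(\cdot-\tau)$. The function $DF$ is $u$-Lipschitz and has values in $[0,u\tau]$. We have to bound $|DLAF-LADF|$ at $\Theta$. The points $\varphi_\xi(\Theta-\tau)$ and $\varphi_\xi(\Theta)-\tau$ differ by at most $\varepsilon\tau$, so $|DAF-ADF|\le\varepsilon u\tau$. It remains to show that, at $\Theta$,

$$|DLAF-DAF|+|LADF-ADF|\le5\varepsilon u\tau. \tag{1}$$

Write $d=d(\Theta)$. Every cell of $\Gamma'$ that meets $[\Theta-\tau,\Theta]$ has length at most $\eta(d+\tau)$.

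First assume $d<4\tau/\varepsilon^2$. Then these cells have length at most $\varepsilon\tau$, so $L$ changes a $u$-Lipschitz function on them by at most $\varepsilon u\tau$. The left side of (1) is at most $3\varepsilon u\tau$.

Now assume $d\ge4\tau/\varepsilon^2$. Then these cells lie in the set $U$ of times within distance $\varepsilon^2d/2$ of $\Theta$. The value $(AH)(\Theta)$ is the mean of $H$ over an interval of length $2\varepsilon d$. When $\Theta$ is replaced by $\Theta'\in U$, each end of this interval moves by at most $\varepsilon^2d$. Hence every measurable $H$ with values in $[0,B]$ satisfies

$$|(AH)(\Theta')-(AH)(\Theta)|\le\varepsilon B\qquad(\Theta'\in U). \tag{2}$$

Taking $H=DF$ bounds the second term of (1) by $\varepsilon u\tau$.

For the first term, let $f=F'$. Almost everywhere, $(AF)'=\mathbb E[f(\varphi_\xi)(1+\xi d')]$ is within $\varepsilon u$ of $Af$. By (2), it is within $2\varepsilon u$ of the number $(Af)(\Theta)$ throughout $U$. The same holds for $(LAF)'$ on $[\Theta-\tau,\Theta]$, since its values there are cell averages of $(AF)'$. Integrating both derivatives over $[\Theta-\tau,\Theta]$ bounds the first term by $4\varepsilon u\tau$. ∎

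Lemma 3 deals with the short edges. Long edges carry little flow in total, but we do not know when they carry it. We find these times by refining the mesh.

**Lemma 4.** *Let $b>0$, let $k$ and $N$ be positive integers, and put $\delta=b/N$. In time polynomial in the input size, $k$ and $N$, one can compute a piecewise constant $\delta$-flow $g$. If the network is $k$-buffered, then $|g|\ge\mathrm{OPT}$.*

*Proof.* Let $\varepsilon=1/(18mkN)$. Let $\tau_0$ be the smallest positive transit time, or $T$ if there is none.

Given a mesh $\Gamma$, take $\Gamma'$ from Lemma 3. Consider the pseudo-flows $g$ that change only at $\Gamma'$ on short edges, and only at $\Gamma\cup(\Gamma-\tau_e)$ on each long edge $e$. For a cell $C$ of $\Gamma$, let $\operatorname{load}(C)$ be the amount of flow entering long edges during $C$ plus the amount leaving them during $C$. We maximize $|g|$ subject to two conditions. Each long edge carries at most $kb$ in total, and

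$$-\operatorname{load}(C)-\tfrac\delta3\le\operatorname{ex}_g(v,\Theta)\le b_v+\operatorname{load}(C)+\tfrac\delta3 \tag{3}$$

for all inner $v$, all cells $C$ of $\Gamma$ and all $\Theta\in C$. The excess is piecewise linear with known breakpoints, so this is a linear program of size polynomial in $|\Gamma'|$ and the input. The zero flow is feasible.

We claim that its value is at least $\mathrm{OPT}$ if the network is $k$-buffered. Let $f$ be as in Definition 1, and put $F_e(\Theta)=\int_{-\infty}^\Theta f_e$. On a short edge, set $g_e=(MF_e)'$. By (a) and (b), this function has values in $[0,u_e]$, vanishes outside $I_e$, and has the same integral as $f_e$. On a long edge, average $f_e$ between consecutive points of $\Gamma\cup(\Gamma-\tau_e)$. This preserves the amounts entering and leaving $e$ in every cell of $\Gamma$. So $g$ is a pseudo-flow of value $\mathrm{OPT}$ that respects the bound on long edges.

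To check (3), compare $\operatorname{ex}_g(v,\cdot)$ edge by edge with

$$M\operatorname{ex}_f(v,\cdot)=\sum_{e=(w,v)}M\big(F_e(\cdot-\tau_e)\big)-\sum_{e=(v,w)}MF_e,$$

which lies in $[0,b_v]$ by (a). Outgoing short edges cause no difference. By (c), incoming short edges cause at most $6\varepsilon mkb=\delta/3$ in total. For a long edge, both compared terms lie between the corresponding cumulative amounts of $f$ at the two ends of $C$. So long edges cause at most $\operatorname{load}(C)$, and the claim follows.

The algorithm starts with $\Gamma_0$ and runs in rounds. In each round, it solves the linear program and bisects every *heavy* cell, meaning a cell with load above $\delta/3$. The loads sum to at most $2mkb$, so a round adds at most $6mkN$ points.

Let $\bar u=\sum_eu_e$, and let $\ell$ be the least positive integer with $2^\ell\ge6\bar uT/\delta$. As $\operatorname{load}(C)\le2\bar u|C|$, a cell that results from $\ell$ bisections is never heavy. Thus each time $\Theta$ lies in a heavy cell in at most $\ell$ rounds. This also bounds the encoding length of the mesh points.

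We run $R=6mkN\ell$ rounds and output the average of the $R$ solutions. By (3), it violates the storage bounds at any time by at most

$$\frac\delta3+\frac\delta3+\frac{\ell}{R}\cdot2mkb=\delta .$$

If the network is $k$-buffered, every solution has value at least $\mathrm{OPT}$, and so does the average. ∎

### 4.3 Exact Minimum Cuts

We now combine the three ingredients.

**Theorem 3.** *Given a $k$-buffered network and $k$, a minimum cut and the exact maximum flow value can be computed in time polynomial in the input size and $k$.*

*Proof.* Let $K$ be the bound of Theorem 2, and compute $g$ by Lemma 4 with $N=2K$. For each inner vertex $v$, split $[0,T)$ at the breakpoints of $\operatorname{ex}_g(v,\cdot)$ and wherever a linear piece crosses $b_v/2$. Label an interval rising if the excess is at most $b_v/2$ throughout, and falling otherwise. On a falling interval, the excess is at least $b_v/2$. Apply Lemma 2 to this pattern.

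It suffices to show that every minimum cut $S$ follows the pattern. By Lemma 1, its slacks with respect to $g$ sum to at most $\mathrm{OPT}-|g|\le0$. There are at most $K$ of them, and each is at least $-b/(2K)$. Hence each is less than $b/2\le b_v/2$. So $v$ rises only where its excess is below $b_v/2$, and falls only where it is above $b_v/2$. Thus $S$ follows the pattern. By Theorem 1, the capacity of the computed cut is the maximum flow value. ∎

Choosing $k$ so that all edges are short gives our main result.

**Corollary 1.** *Suppose that every inner vertex can store at least $b>0$ units and every edge has volume at most $\Lambda$. Then a minimum cut and the maximum flow value can be computed in time polynomial in the input size and $\Lambda/b$.*

In acyclic networks, we can allow arbitrary volumes.

**Corollary 2.** *In an acyclic network with $b>0$, a minimum cut and the maximum flow value can be computed in time polynomial in the input size and $\mathrm{OPT}/b$.*

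*Proof.* The total amounts that a maximum flow sends over the edges form a static flow of value $\mathrm{OPT}$. As the graph is acyclic, no edge carries more than $\mathrm{OPT}$. So the network is $k$-buffered whenever $kb\ge\mathrm{OPT}$.

The algorithm of Theorem 3 returns some cut for every $k$. Run it for $k=1,2,4,\dots$ until that cut has capacity at most $kb$. At this point $\mathrm{OPT}\le kb$, so the cut is minimum. We stop as soon as $k\ge\mathrm{OPT}/b$. ∎

Positive storage alone is not enough. This follows from a chain of parallel edges of the kind used in [2, 17].

**Theorem 4.** *Computing the maximum flow value is NP-hard for acyclic networks with $b_v=1$ for all inner $v$. Hence the dependence on $\Lambda/b$ or $\mathrm{OPT}/b$ in Corollaries 1 and 2 cannot be polylogarithmic unless P = NP.*

*Proof.* Take a subset sum instance with positive integers $a_1,\dots,a_\ell$ and target $B\le\sum_ia_i$. Let $T=1+\sum_ia_i$, and create inner vertices $x_0,\dots,x_\ell$. Join $x_{i-1}$ to $x_i$ by two edges with transit times $0$ and $a_i$, open as long as the horizon permits. Add $(s,x_0)$, open during $[0,1)$, and $(x_\ell,t)$, open during $[B,B+1)$, both with transit time $0$. All capacities are $2^{\ell+1}$.

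A solution gives a path that carries $2^{\ell+1}$ units. If there is no solution, put $x_i$ on the source side during $[\sigma,\sigma+1)$ for every subset sum $\sigma$ of $a_1,\dots,a_i$. No edge contributes to this cut, and it has at most $\sum_{i=0}^\ell2^i<2^{\ell+1}$ falls. ∎

## 5 Networks Without Storage

From now on, all $b_v$ are zero, as in [2].

### 5.1 Simple Cuts Versus Simple Flows

Without storage, the network of Theorem 4 has value $0$ or $2^{\ell+1}$. In both cases, some maximum flow changes at most twice per edge. So a simple maximum flow does not even make the value approximable, unless P = NP. A simple minimum cut does, because artificial storage acts as a price on the changes of a cut.

**Theorem 5.** *Consider an acyclic network without storage, a positive integer $c$ and a rational $0<\varepsilon\le1$. Let $C$ be the infimum of the capacities of cuts of complexity at most $c$. In time polynomial in the input size, $c$ and $1/\varepsilon$, one can compute a cut of capacity at most $(1+\varepsilon)C$ and complexity $O(n+c/\varepsilon)$.*

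*Proof.* Scale all data to integers, and put $Q=\lceil c(1+1/\varepsilon)\rceil$. Let $\mathrm{OPT}_\lambda$ be the optimum when every inner vertex gets storage $\lambda$. Then $\mathrm{OPT}_\lambda\le C+c\lambda$.

Start with $\lambda=\sum_eu_e|I_e|$, and compute a minimum cut $S$ for storage $\lambda$ by Corollary 2. If $\mathrm{OPT}_\lambda>Q\lambda$ or $Q\lambda<1$, output $S$. Otherwise halve $\lambda$ and repeat. Since $\mathrm{OPT}_\lambda$ is nondecreasing in $\lambda$, every call has $\mathrm{OPT}_\lambda\le2Q\lambda$. This bounds the running time. It also shows that $S$ has at most $2Q$ falls, and thus at most $4Q+n$ changes.

If we stop with $\mathrm{OPT}_\lambda>Q\lambda$, then $c\lambda<\varepsilon C$. So $S$ has capacity at most $(1+\varepsilon)C$.

Otherwise, the capacity of $S$ without storage is less than $1$. We show that it is an integer, and hence zero. For $\xi\in[0,1)$, the cut $S^\xi_v(\Theta)=S_v(\lfloor\Theta\rfloor+\xi)$ has no more falls than $S$. By the optimality of $S$, its capacity without storage is at least that of $S$. These capacities are integers, and their mean over $\xi$ equals the capacity of $S$. So one of them equals it. ∎

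If some minimum cut has complexity at most $c$, then $C=\mathrm{OPT}$. For polynomially bounded $c$, Theorem 5 is therefore an FPTAS. The error cannot be removed.

**Theorem 6.** *Unless NP = RP, no polynomial algorithm computes the maximum flow value of all acyclic networks without storage that have a minimum cut of complexity at most $2n$.*

*Proof.* Unless NP = RP, no polynomial algorithm decides satisfiability under the promise of at most one solution [16]. By a standard parsimonious reduction, the same holds for subset sum.

Given such an instance, modify the network of Theorem 4 as follows. The edge $(s,x_0)$ has capacity $2^\ell$. The two edges from $x_{i-1}$ to $x_i$ have capacity $2^{\ell-i}$ and transit times $0$ and $2^\ell a_i+2^{i-1}$. The connection from $x_\ell$ to $t$ has capacity $1$, except that it is closed during $[2^\ell B,2^\ell(B+1))$. The horizon is $2^\ell(1+\sum_ia_i)$.

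Saturate $(s,x_0)$ during $[0,1)$, and split the flow evenly at every vertex. Because of the terms $2^{i-1}$, different paths reach each $x_i$ in disjoint unit intervals, so the capacities along the chain are respected. Each path brings one unit to $x_\ell$. It finds the way to $t$ closed exactly if it encodes a solution.

If there is no solution, the value is $2^\ell$ and the constant cut $\{s\}$ is minimum. If there is one solution, omitting its path gives a flow of value $2^\ell-1$. Put each $x_i$ on the source side only during the unit interval in which that path visits it. Then only the unused edge of each pair contributes, for a total of $\sum_{i=1}^\ell2^{\ell-i}=2^\ell-1$. So this cut is minimum, and it has at most two changes per vertex. The promise holds in both cases, and the value distinguishes them. ∎

### 5.2 Infinite Considered Time

In this section, edges are open at all times and transit times are constant. All capacities are constant, except that one edge $e_0$ has a monotone step function $u_0(\Theta)$ as its capacity. Its initial value is $u^-$ and its final value is $u^+$.

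A cut for the considered interval $W=[-T,T)$ is extended by $S_v=0$ before $W$ and $S_v=1$ after $W$, for all vertices $v$. Its capacity can then be computed over all of $\mathbb R$. We call it a *$W$-cut*. Following [2], a cut $S$ on $\mathbb R$ with finitely many changes is *minimum for infinite considered time* if every bounded interval $J$ lies in some $W$ for which a minimum $W$-cut agrees with $S$ on $J$.

Bläsius et al. remark that one change per vertex suffices for a single capacity change, and that a linear program finds the change times once the initial and final partitions are known. We show that the following partitions can always be used.

Let $F^-$ and $F^+$ be the static maximum flow values when $e_0$ has capacity $u^-$ and $u^+$. Let $X$ be the inclusionwise smallest source side of a static minimum cut for $u^-$. Let $Y$ be the largest one for $u^+$. A *transition* is a cut on $\mathbb R$ that equals $X$ at all sufficiently early times and $Y$ at all sufficiently late times. Two transitions differ only on a bounded interval, so the difference of their capacities is well defined.

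For a static flow $\phi$, the residual graph has forward arcs with capacity $u_e-\phi_e$ and transit time $\tau_e$. It has backward arcs with capacity $\phi_e$ and transit time $-\tau_e$. Arcs of capacity zero are omitted. For $x=S_v(\Theta)$ and $y=S_w(\Theta+\tau_e)$, we have

$$u_e\,x(1-y)=\phi_e(x-y)+(u_e-\phi_e)\,x(1-y)+\phi_e\,y(1-x). \tag{4}$$

The last two terms are the contributions of the residual arcs.

**Lemma 5.** *A transition of least capacity exists and can be computed in polynomial time.*

*Proof.* Reversing time and all edges, while exchanging the terminals and the two sides of each cut, turns a decreasing capacity into an increasing one. So assume $u^-\le u^+$. Let

$$\tilde u=u^-+F^+-F^-\in[u^-,u^+].$$

Give $e_0$ the static capacity $\tilde u$. A static cut that $e_0$ leaves then has capacity at least $F^-+\tilde u-u^-=F^+$. Every other static cut has the same capacity as for $u^+$, which is also at least $F^+$. Both $X$ and $Y$ have capacity at most $F^+$, so both are minimum cuts for $\tilde u$. It also follows that $e_0$ leaves $X$ if $\tilde u>u^-$, and that $e_0$ does not leave $Y$ if $\tilde u<u^+$.

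Let $\phi$ be a static maximum flow for $\tilde u$. No residual arc leaves $X$ or $Y$. So every transition $S$ has a finite capacity $R(S)$ in the residual graph. Let $P(S)$ be the set of times at which $e_0$ contributes. By flow conservation, the terms $\phi_e(x-y)$ in (4) cancel when two transitions are compared. Minimizing the capacity therefore means minimizing

$$R(S)+\int_{P(S)}\max\{0,u_0-\tilde u\}+\int_{\mathbb R\setminus P(S)}\max\{0,\tilde u-u_0\}. \tag{5}$$

We first minimize $R$. Putting $X\cap Y$ permanently on the source side does not increase $R$. Neither does putting $V\setminus(X\cup Y)$ permanently on the target side. No residual arc joins $X\setminus Y$ and $Y\setminus X$, so only arcs inside these two sets can still contribute.

For each vertex $v$ in these sets, replace $S_v$ by the function with a single change at time $\theta_v$, chosen so that the difference of the two functions has integral zero. An arc $(v,w)$ with transit time $\tau$ contributes for a time of at least

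$$\max\Big\{0,\int\big(S_v(\Theta)-S_w(\Theta+\tau)\big)\,d\Theta\Big\}.$$

The replacement preserves this bound and attains it. The bound equals $\max\{0,\theta_w-\tau-\theta_v\}$ inside $Y\setminus X$, and $\max\{0,\theta_v+\tau-\theta_w\}$ inside $X\setminus Y$. So a linear program in the $\theta_v$ minimizes $R$.

Shifting all $\theta_v$ by the same amount preserves $R$. We choose the shift so that both integrals in (5) vanish, which proves optimality. If $u^-=u^+$, there is nothing to do. Otherwise there are three cases.

- If $\tilde u=u^-$, then $P(S)$ is bounded above. Shift it to end before the first capacity change.
- If $\tilde u=u^+$, then $\mathbb R\setminus P(S)$ is bounded below. Shift it to start after the last capacity change.
- Otherwise, $e_0$ leaves $X$ but not $Y$. Its tail can only fall and its head can only rise, so $P(S)$ is a half-line $(-\infty,\Theta)$. Shift $\Theta$ to a time before which $u_0\le\tilde u$ and after which $u_0\ge\tilde u$. ∎

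It remains to show that the ends of a long considered interval do not affect the optimality of this transition.

**Theorem 7.** *Suppose that transit times are constant and only one edge changes its capacity, following a monotone step function. Then a minimum cut for infinite considered time can be computed in polynomial time. In particular, Conjecture 1 of [2] holds.*

*Proof.* Let $S$ be the transition from Lemma 5, and let $J$ be a bounded interval. Scale all times in the input to integers. For a large integer $T$, let $Z$ be a minimum $W$-cut that changes only at integer times. Below, $O(1)$ denotes bounds independent of $T$.

The $W$-cut that equals $X$ on $[-T,0)$ and $Y$ on $[0,T)$ has capacity $T(F^-+F^+)+O(1)$. Apply (4) to $Z$, using a static maximum flow $\phi^-$ for $u^-$ before time $0$ and a static maximum flow $\phi^+$ for $u^+$ afterwards. The terms $\phi_e(x-y)$ integrate to $T(F^-+F^+)+O(1)$. Hence the residual arcs contribute only $O(1)$, and thus only during $O(1)$ unit intervals. As $T$ grows, there are arbitrarily long intervals without such contributions, both far before and far after time $0$.

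Every vertex of $X$ is reachable from $s$ in the residual graph of $\phi^-$. Every vertex outside $Y$ reaches $t$ in the residual graph of $\phi^+$. Follow these paths in the middle of the long intervals just found. For large $T$, this gives intervals $I^-,I^+\subset W$, each longer than every transit time, such that

- $J$ and all changes of $S$ lie between $I^-$ and $I^+$;
- $Z\ge S$ on $I^-$, and $Z\le S$ on $I^+$.

Define

$$(Z',S')=\begin{cases}(Z\wedge S,\;Z\vee S)&\text{up to the end of }I^-,\\ (S,\;Z)&\text{from the start of }I^-\text{ to the end of }I^+,\\ (Z\vee S,\;Z\wedge S)&\text{from the start of }I^+.\end{cases}$$

The cases agree where they overlap. Moreover, $Z'$ is a $W$-cut and $S'$ is a transition.

For each edge $e$ and time $\Theta$, both $\Theta$ and $\Theta+\tau_e$ lie in one of the three ranges. Since $x(1-y)$ is submodular, $e$ contributes at time $\Theta$ no more to $Z'$ and $S'$ together than to $Z$ and $S$ together. The transition $S'$ is no cheaper than $S$, so $\operatorname{cap}(Z')\le\operatorname{cap}(Z)$. Thus $Z'$ is a minimum $W$-cut that agrees with $S$ on $J$. ∎
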